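# Two Passive Cores and One Gate Realize Every Stably Invertible Selective SSM

Claude

*Autonomous unpublished manuscript*

## Abstract

The sampled LMI of Zubić and Scaramuzza certifies that one selective state-space core is passive. They ask for a cascade argument that carries this certificate to a deep network. We determine exactly what a series connection of uniformly certified single-channel cores inherits, in their model with separate selection and driving signals. Such a cascade has positive instantaneous gain, is stable, and has a stable inverse. We prove the converse: every $N$-state selective SSM with these properties equals a cascade of two certified cores and one positive gate. The cores have at most $(N+1)^2$ states and Euclidean storage, their schedules are computed online, and all bounds are independent of the sequence length. No forgetting rate is assumed. Three layers are necessary, and with frozen selection $N$ layers can be necessary. The conditioning of our construction is triply exponential in $N$. We show that some polynomial growth is unavoidable and that the theorem fails for infinitely many states.

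## 1 Introduction

Architectures such as Mamba (Gu & Dao, 2024) stack recurrences whose coefficients change from token to token. One channel of one such *core* is

$$
h_{k+1}=F_kh_k+G_ku_k,\qquad y_k=C_kh_{k+1}+D_ku_k,\qquad h_0=0, \tag{1}
$$

with state $h_k\in\mathbb R^N$ and scalar input and output. Zubić & Scaramuzza (2026) separate the *selection signal*, which fixes the coefficients, from the *driving input* $u$. Their Proposition 6.1 expresses one-step dissipativity of (1) as a linear matrix inequality (LMI), which they use as a training penalty.

In their experiments the penalty improves the diagnostics of the core but leaves end-to-end robustness unchanged. Their first open direction asks for a network-level criterion, or for a cascade argument that starts from the dissipativity of the cores. We study how much such an argument can give by identifying the maps that certified cascades compute.

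For time-invariant layers there is a classical restriction: each passive layer shifts phase by at most $\pi/2$. A shallow passive cascade is therefore far from arbitrary. With selection, this restriction disappears at the third layer, even if one of the three layers has no state.

The difficulty is uniformity in time. On a finite horizon, an exponentially growing gate makes any triangular matrix with positive diagonal passive, but its range grows with the horizon. A bounded gate must reset, and a selective SSM can carry information across any number of resets. We handle this with a dichotomy. Either the system and its inverse both forget their state, and a reset is harmless, or some direction of the state survives, and that direction can be deleted at small cost. Deletions can be nested only $N$ times.

| Known tool | What is added here |
|---|---|
| Sampled LMI for one core | The exact class of maps computed by certified cascades |
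| Exponential weights and shifted block factorizations | Bounded weights without bandedness or fading memory |
| Rank-one reduction | Online deletion of a surviving state direction |
| Phase bounds for passive filters | The optimal depth with selection, and a lower bound on conditioning |

Our contributions are the following.

1. **An exact cascade theorem.** Certified cascades of arbitrary depth compute precisely the stably invertible selective SSMs with positive instantaneous gain. Two cores and a gate already compute all of them (Proposition 4.1, Theorem 4.2).
2. **The state-strict case.** Requiring a dissipation rate $\beta>0$ adds exponential forgetting and nothing else. Here $2N+1$ states per core suffice (Theorem 4.3).
3. **Optimal depth.** Two passive layers do not suffice, and time-invariant layers can need depth $N$ (Theorem 5.1).
4. **Necessity of finite state.** The conditioning of two cores and a gate must grow at least polynomially in $N$ (Theorem 5.2).

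**Reading guide.** Section 3 fixes the definitions, Section 4 gives the constructions, and Section 5 gives the lower bounds and limitations. Complete proofs are in Appendix A.

## 2 Related Work

### 2.1 Passivity and Series Connections

Storage functions and the required supply are due to Willems (1972). Passivity survives parallel and feedback connections but not series connections. Cascades with prescribed passivity gains obey the secant condition (Sontag, 2006). The sampled LMI prescribes no such gains, so we ask what follows when gains and margins are only known to be uniform in time. Exponential weighting is a standard device (Desoer & Vidyasagar, 1975).

### 2.2 Factorization of Matrices and Causal Operators

Products of positive definite and of accretive matrices were studied by Ballantine (1968) and Ballantine & Johnson (1975), without causality. Strang (2010) factors banded matrices with banded inverses into block diagonal matrices. We borrow the idea of shifted blocks in Lemma A.3.

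The closest work on causal operators concerns paths to the identity through invertible triangular operators (Pitts, 1992; Davidson et al., 1995; Zhang & Yue, 2014). Such a path gives a product of factors near the identity, and these are passive. It does not give a fixed number of factors, finite state dimension, or an online construction.

Our description of states by subspaces of past inputs, and Lemmas A.1 and A.2, are versions of standard time-varying realization theory (Dewilde & van der Veen, 1998).

### 2.3 Depth in Modern SSMs

Dao & Gu (2024) identify selective scans with semiseparable matrices, and we use that viewpoint. The benefits of depth have been studied through Lie algebras (Heo et al., 2026) and communication complexity (Zubić et al., 2026). Those results do not impose a passivity certificate on the layers.

## 3 Preliminaries: Mixing Matrices and Certified Layers

### 3.1 Notation at a Glance

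Time runs over $k=0,1,2,\dots$, and matrix norms are operator norms on $\ell^2$. Once the schedule is fixed, (1) reads $y=Tu$ for a lower triangular *mixing matrix* with entries

$$
T_{kk}=C_kG_k+D_k,\qquad T_{ks}=C_kF_k\cdots F_{s+1}G_s\quad(s<k).
$$

Inverses of lower triangular matrices are taken by forward substitution. Such a matrix is *unipotent* if its diagonal entries are all $1$.

We identify a sequence with the corresponding diagonal matrix. Thus $1_J$ is the coordinate projection onto $J$. The restriction of $M$ to an interval $J$ is $M[J]$. On lower triangular matrices, restriction preserves products and inverses. The unit delay is $S$.

### 3.2 Certified Layers and Targets

**Definition 3.1 (Certified layer).** Let $R\ge1$ and $\beta\ge0$. A core is *$R$-certified with rate $\beta$* if its coefficients and its mixing matrix have norm at most $R$, and

$$
\tfrac12\|h_{k+1}\|^2-\tfrac12\|h_k\|^2\le u_ky_k-\beta\|h_k\|^2-u_k^2/R \tag{2}
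$$

for every $k$ and every $(h_k,u_k)$. The rate is $0$ unless stated. A *gate* is a core without state, $y_k=g_ku_k$. It is $R$-certified exactly when $1/R\le g_k\le R$ for all $k$.

Without its last term, (2) is equivalent to the sampled LMI of Zubić & Scaramuzza (2026) with storage matrix $P=I$. The last term is a uniform input margin.

**Definition 3.2 (Stably invertible SSM).** The class $\mathcal S(N,\kappa)$ consists of the $N$-state cores with $T_{kk}>0$ for all $k$ and $\|T\|,\|T^{-1}\|\le\kappa$.

Members of this class need not be passive, and they may retain information for arbitrarily long times.

**Definition 3.3 (Online construction).** Layers are constructed *online* if their coefficients at time $k$ depend only on the stated constants and on the target's coefficients at times up to $k$.

## 4 What a Cascade Inherits from Its Cores

### 4.1 Stable Invertibility

**Proposition 4.1 (Inherited properties).** A cascade of $m$ layers that are $R$-certified and have $N$ states in total belongs to $\mathcal S(N,R^m)$. If all layers have a positive rate, the entries $T_{ks}$ decay exponentially in $k-s$, uniformly in time.

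*Proof sketch.* Summing (2) gives $\langle Mu,u\rangle\ge\|u\|^2/R$ for each layer $M$. This bounds $M^{-1}$. See Appendix A.1.

### 4.2 Two Cores and One Gate Suffice

**Theorem 4.2 (Three-layer realization).** For all $N\ge1$ and $\kappa\ge1$ there is a finite $R=R(N,\kappa)$ such that the mixing matrix of every member of $\mathcal S(N,\kappa)$ factors exactly as

$$
T=A\,g\,B.
$$

Here $g$ is an $R$-certified gate, and $A$ and $B$ are the mixing matrices of $R$-certified cores with at most $(N+1)^2$ states and $D_k=0$. The construction is online, and one can take $\log\log R=O\big(2^N(N+\log\kappa)\big)$.

*Proof sketch.* Cut time into epochs, ending an epoch when both $T$ and $T^{-1}$ have nearly forgotten its initial state. Group the epochs in pairs. A two-valued weight makes the interaction between different pairs small.

Until an epoch ends, some initial direction survives. Its output has bounded total energy, so the epoch splits into boundedly many cells on which that output is negligible. Deleting the direction leaves $N-1$ states on each cell.

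Induction writes the normalized $T$ as a product of two matrices, each brought close to the identity by a bounded diagonal similarity. The gate absorbs the mismatch between the two weights. See Appendices A.2–A.4.

**ML implication.** *An input–output property shared by all certified core–gate–core networks is shared by all the systems in Definition 3.2. A cascade argument that aims for more must use further information, such as numerical bounds on the gates, diagonal transitions, or restrictions on selection.*

### 4.3 Strict Dissipativity and Exponential Forgetting

**Theorem 4.3 (Realization with a positive rate).** Let a member of $\mathcal S(N,\kappa)$ satisfy $|T_{ks}|\le c\rho^{k-s}$, where $0<\rho<1$. Then $T=AgB$ online, with layers that are $R$-certified with rate $\beta>0$ and cores with at most $2N+1$ states. The sequence $g_kT_{kk}$ is periodic. This sequence, $R$ and $\beta$ depend only on $(\kappa,c,\rho)$.

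*Proof sketch.* The inverse also forgets exponentially, so epochs of fixed length suffice and no deletion is needed. Factoring a slightly less damped system and then restoring the damping gives $\beta>0$. See Appendix A.5.

**ML implication.** *Exponential forgetting, which Zubić and Scaramuzza derive from strict dissipativity, passes through a cascade. It is the only additional input–output property that a positive rate enforces.*

## 5 Constraints on Depth, Selection and Conditioning

### 5.1 Three Layers and Selection Are Necessary

Call a bounded lower triangular matrix $M$ *passive* if $\langle Mu,u\rangle\ge0$ for all $u$. This includes every bounded mixing matrix of a core that satisfies the sampled LMI, for any storage matrix and any state dimension.

**Theorem 5.1 (Depth lower bounds).**

(a) The four-state, stably invertible target $(I+\frac45S)^4$ is not a product of two passive matrices.

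(b) Let $a=\cos(\pi/(4N))$. The $N$-state, stably invertible target $(I+aS)^N$ is not a product of fewer than $N$ passive time-invariant matrices.

*Proof sketch.* Both parts apply the classical phase obstruction. In (a), the transpose of the target has a negative eigenvalue, which two passive factors cannot produce. In (b), the phase of the target exceeds $(N-1)\pi/2$. See Appendix A.6.

**ML implication.** *Frozen selection can badly understate what a certified network computes. The time-invariant filter in (b) needs $N$ frozen layers but only three selective ones.*

### 5.2 The State Dimension Cannot Be Removed

**Theorem 5.2 (Conditioning lower bound).** There is an absolute constant $c_0>0$ with the following property. For every $n\ge2$, some member of $\mathcal S(5n,136)$ forces

$$
R\ge c_0\,n^{1/10}
$$

in every factorization $T=AgB$ into two $R$-certified cores and an $R$-certified gate. This holds for cores of any size, constructed online or not. Moreover, some unipotent matrix with $\|T^{\pm1}\|\le136$ has no such factorization for any finite $R$.

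*Proof sketch.* A factorization keeps $T+\lambda g^{-1}$ uniformly bounded below for all $\lambda>0$. We place a filter that takes a negative value at each of $n$ time scales. A bounded gate has nearly constant local averages at one of these scales, and there we find an approximate null vector. See Appendix A.7.

**ML implication.** *Long memory and large state are costly in combination. Bounding either the state dimension or the forgetting time gives a uniform factorization. With neither bound, there may be none.*

### 5.3 Limitations

**Model.** We treat one channel in discrete time. The constructed transitions $F_k$ are dense, which the sampled LMI permits but standard Mamba does not. Their selection signals depend on the history of the target's schedule. We make no claim for layers that select only from their current input, or about what training finds.

**Constants.** The upper and lower bounds on $R$ are far apart. We do not know whether $O(N)$ states suffice in Theorem 4.2. Theorem 5.2 uses the fact that the middle layer has no state.

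## 6 Conclusion

For series connections in the two-signal model, uniform core certificates imply stability, stable invertibility and positive instantaneous gain. A positive dissipation rate also implies exponential forgetting. These implications cannot be strengthened, because every finite-state map with those properties is computed by two certified cores and one gate. The main remaining question is the true growth of $R(N,\kappa)$, which measures how much more a cascade argument can obtain from numerical margins.

## References

- C. S. Ballantine. Products of positive definite matrices. III. *J. Algebra* 10, 1968.
- C. S. Ballantine and C. R. Johnson. Accretive matrix products. *Linear and Multilinear Algebra* 3, 1975.
- T. Dao and A. Gu. Transformers are SSMs. *ICML*, 2024.
- K. R. Davidson, J. L. Orr and D. R. Pitts. Connectedness of the invertibles in certain nest algebras. *Canad. Math. Bull.* 38, 1995.
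- C. A. Desoer and M. Vidyasagar. *Feedback Systems: Input–Output Properties*. Academic Press, 1975.
- P. Dewilde and A.-J. van der Veen. *Time-Varying Systems and Computations*. Kluwer, 1998.
- A. Gu and T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. *COLM*, 2024.
- G. Heo, T. Ngotiaoco, K. Irie, S. J. Gershman and B. L. Sabatini. Why depth matters in parallelizable sequence models: A Lie algebraic view. arXiv:2603.05573, 2026.
- D. R. Pitts. A note on the connectedness problem for nest algebras. *Proc. Amer. Math. Soc.* 114, 1992.
- E. D. Sontag. Passivity gains and the "secant condition" for stability. *Systems & Control Letters* 55, 2006.
- G. Strang. Fast transforms: Banded matrices with banded inverses. *PNAS* 107, 2010.
- J. C. Willems. Dissipative dynamical systems, Parts I and II. *Arch. Rational Mech. Anal.* 45, 1972.
- M. Zhang and H. Yue. A note on the connectedness of the invertible group of a nest algebra. *Commun. Math. Res.* 30, 2014.
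- N. Zubić, Q. Li, Y. Wang and D. Scaramuzza. On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501, 2026.
- N. Zubić and D. Scaramuzza. Regularity and stability properties of selective SSMs with discontinuous gating. *TMLR*, 2026. arXiv:2505.11602.

## Appendix A: Theoretical Proofs

### A.1 Proof of Proposition 4.1

Let $M$ be the mixing matrix of one layer and let $J=[0,n)$. Summing (2) gives $\langle M[J]u,u\rangle\ge\|u\|^2/R$. Hence $M_{kk}>0$ and $\|M[J]^{-1}\|\le R$ for all $n$, so $\|M^{-1}\|\le R$. These bounds multiply along the cascade, and stacking the states puts the cascade in the form (1).

If $\beta>0$, we may decrease it below $1/2$. Taking $u_k=0$ in (2) gives $\|F_k\|^2\le1-2\beta$. Each mixing matrix therefore has exponentially decaying entries, and so does their product. ∎

### A.2 Memories and Certified Realizations

We work on a finite or infinite interval of times. Let $H_k$ be the span of the coordinate vectors $e_s$ in that interval with $s<k$. The *strict row* of a lower triangular matrix $M$ is $m_k=\sum_{s<k}M_{ks}e_s$. A *memory of size $n$* for $M$ is a family of subspaces $X_k\subset H_k$ such that

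$$
\dim X_k\le n,\qquad m_k\in X_k,\qquad X_{k+1}\subset X_k+\mathbb Re_k .
$$

An $N$-state core has a memory of size $N$: take the span of the coordinates of $h_k$, viewed as linear functionals of the input.

Let $\Pi_k$ be the orthogonal projection onto $X_k$. If $u\in H_s$ and $t\ge s$, then $u-\Pi_su$ is orthogonal to $X_s+\operatorname{span}(e_s,\dots,e_{t-1})$, which contains $X_t$. Therefore

$$
\Pi_tu=\Pi_t\Pi_su,\qquad (Mu)_t=(M\Pi_su)_t. \tag{3}
$$

An operation on matrices with memories is *online* if the rows, memory spaces and sequences it produces up to time $k$ depend only on those it receives up to time $k$. In particular, it does not know where the interval ends. All arbitrary choices below are made by a fixed rule.

**Lemma A.1 (Memory calculus).** Memory sizes add under products. They are preserved by inversion, restriction to a subinterval, and direct sums over consecutive intervals. All these operations are online.

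*Proof.* For $M'M$ use $X_k+M^\top X'_k$, and for $M^{-1}$ use $M^{-\top}X_k$. The required inclusions follow from

$$
M^\top e_k=m_k+M_{kk}e_k,\qquad M^{-\top}e_k=(e_k-M^{-\top}m_k)/M_{kk}.
$$

For $M[J]$ use $1_JX_k$. For a direct sum use the memory of the current summand. Each formula involves only data up to time $k$. ∎

Diagonal matrices have memory of size $0$, so diagonal weights do not change memory sizes.

**Lemma A.2 (Certified realization).** Let $M$ have a memory of size $n$, with $\|M-I\|\le\frac12$, and let $1\le a_k\le a_*$. Then $aMa$ is the mixing matrix of a $4a_*^2$-certified core with $n+1$ states and $D_k=0$, constructed online.

*Proof.* Put $Z_0=0$ and $Z_{k+1}=X_k+\mathbb Re_k$. Then $Z_{k+1}\subset Z_k+\mathbb Re_k$, and $Z_{k+1}$ contains the full row $M^\top e_k$. Let $\pi_k$ be the orthogonal projection onto $Z_k$. The state $z_k=\pi_ku$ obeys

$$
z_{k+1}=\pi_{k+1}(z_k+u_ke_k),\qquad y_k=\langle M^\top e_k,z_{k+1}\rangle .
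$$

Define a quadratic form on $Z_k$ by

$$
q_k(z)=\min\big\{2\langle Mu,u\rangle-\tfrac12\|u\|^2:\ u\in H_k,\ \pi_ku=z\big\}.
$$

Since $\|M-I\|\le\frac12$, we have $\frac12\|z\|^2\le q_k(z)\le\frac52\|z\|^2$. Extending a minimizer by the value $u_k$ gives

$$
q_{k+1}(z_{k+1})\le q_k(z_k)+2u_ky_k-\tfrac12u_k^2 .
$$

Embed $(Z_k,q_k)$ isometrically in $\mathbb R^{n+1}$, and extend $F_k$ and $C_k$ by zero on the orthogonal complements of the images. Then (2) holds for all states with $R=4$ and $\beta=0$. The bounds on $q_k$ give $\|F_k\|,\|G_k\|,\|C_k\|\le3$. These coefficients use only data up to time $k$.

Finally, replace $(G_k,C_k)$ by $(a_kG_k,a_kC_k)$. The mixing matrix becomes $aMa$, and the margin becomes $a_k^2u_k^2/4\ge u_k^2/4$. ∎

### A.3 Splitting a Finite-State Matrix

Suppose time is partitioned into consecutive intervals $E_1,E_2,\dots$, called *epochs*. There may be finitely many, and the last may be infinite. The *far part* of a lower triangular matrix is

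$$
\operatorname{far}(M)=\sum_{i\ge j+2}1_{E_i}M1_{E_j}.
$$

The *blocks* are the unions $E_{2i-1}\cup E_{2i}$. Write $1_{\rm odd}$ and $1_{\rm even}$ for the projections onto the odd and even epochs.

**Lemma A.3 (Two-valued weight).** Let $\|T^{\pm1}\|\le\kappa$ and $\|\operatorname{far}(T^{\pm1})\|\le2\kappa/\Omega^2$, where $\Omega\ge1$. Let $\Lambda$ be the direct sum of the restrictions of $T$ to the blocks, and put $\omega=1_{\rm odd}+\Omega1_{\rm even}$. Then

$$
\|\omega\Lambda^{-1}T\omega^{-1}-I\|\le6\kappa^2/\Omega .
$$

*Proof.* The matrix $\Lambda^{-1}$ is the direct sum of the restrictions of $T^{-1}$ to the blocks. Hence

$$
(T-\Lambda)1_{\rm odd}=\operatorname{far}(T)1_{\rm odd},\qquad
1_{\rm even}(T^{-1}-\Lambda^{-1})=1_{\rm even}\operatorname{far}(T^{-1}).
$$

Put $K=\Lambda^{-1}(T-\Lambda)=(\Lambda^{-1}-T^{-1})T$. Then $\|K1_{\rm odd}\|$ and $\|1_{\rm even}K\|$ are at most $2\kappa^2/\Omega^2$, and $\|K\|\le2\kappa^2$. Each of the three terms in

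$$
\omega K\omega^{-1}=\omega K1_{\rm odd}+1_{\rm even}K1_{\rm even}+\Omega^{-1}1_{\rm odd}K1_{\rm even}
$$

therefore has norm at most $2\kappa^2/\Omega$. ∎

**Lemma A.4 (Forget or delete).** Let $T$ be unipotent with a memory of size $N\ge1$ and $\|T^{\pm1}\|\le\kappa$. Let $0<\varepsilon\le\frac12$ and $0<\theta\le1$. Time can be partitioned into epochs, and each epoch into at most

$$
1+2N+8N^2\kappa^4/(\varepsilon\theta)^2
$$

intervals called *cells*, so that:

1. $\|\operatorname{far}(T^{\pm1})\|\le2\kappa\varepsilon$.
2. On each cell $J$ there is a unipotent $T'_J$ with a memory of size $N-1$ such that $\|(T'_J)^{\pm1}\|\le2\kappa$ and $\|(T'_J)^{-1}T[J]-I\|\le\theta$.

The construction is online.

*Proof.* By Lemma A.1, both $T$ and $T^{-1}$ have memories of size $N$. Below, $M$ denotes either matrix, and $m_k$, $X_k$ and $\Pi_k$ refer to that matrix.

**1. Epochs.** When an epoch starts at time $s$, choose an orthonormal basis of $X_s$ for each of the two matrices. Call these at most $2N$ vectors *probes*. A probe $\xi$ is *alive* at $t\ge s$ if $\|\Pi_t\xi\|>\varepsilon/\sqrt N$, using the projection for its own matrix. By (3), this norm is nonincreasing in $t$, so a dead probe stays dead.

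Start the next epoch at the first $t>s$ with no live probe. An epoch without probes is a single point.

Let $s_i$ be the start of $E_i$. By construction, $\Pi_{s_{i+1}}$ has norm at most $\varepsilon$ on $X_{s_i}$. For $u$ supported in $E_j$ and $i>j$, (3) gives

$$
1_{E_i}Mu=1_{E_i}M\,\Pi_{s_i}\cdots\Pi_{s_{j+1}}u .
$$

Thus $\|1_{E_i}M1_{E_j}\|\le\kappa\varepsilon^{i-j-1}$. For fixed $i-j$, these pieces have disjoint rows and disjoint columns. Summing over $i-j\ge2$ gives $\kappa\varepsilon/(1-\varepsilon)\le2\kappa\varepsilon$, which is assertion 1.

**2. Cells.** An epoch without probes is one cell, with $T'_J=1$. In any other epoch, put $\gamma=\varepsilon\theta/(2\kappa\sqrt N)$. When a cell starts at time $a$, choose a probe $\xi$ that is alive at $a$, and let $M$ be its matrix. Include a later time $t$ in the cell as long as $t$ is in the epoch, $\xi$ is alive at $t$, and

$$
\sum_{a<k\le t}(M\xi)_k^2\le\gamma^2. \tag{4}
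$$

Within one epoch, at most $2N$ cells end because their probe dies. If (4) fails at the start $a'$ of the next cell, then $M\xi$ has energy greater than $\gamma^2$ on $(a,a']$. These intervals are disjoint, and $\|M\xi\|\le\kappa$ for each probe. So at most $2N\kappa^2/\gamma^2$ cells end in this way. Adding the last cell of the epoch gives the stated count.

**3. Deletion.** Consider a cell $J$ with probe $\xi$. For $k\in J$, define

$$
m'_k=m_k-\frac{\langle m_k,\xi\rangle}{\|\Pi_k\xi\|^2}\,\Pi_k\xi\ \in\ X_k\cap\xi^\perp .
$$

Since $\Pi_k\xi\ne0$, the space $X_k\cap\xi^\perp$ has dimension at most $N-1$. The probe is supported before the epoch, so $e_k\perp\xi$. Consequently

$$
X_{k+1}\cap\xi^\perp\subset(X_k\cap\xi^\perp)+\mathbb Re_k .
$$

The unipotent matrix $M'$ on $J$ with strict rows $1_Jm'_k$ therefore has the memory $1_J(X_k\cap\xi^\perp)$, of size $N-1$.

The first rows of $M'$ and $M[J]$ agree. Any other row $k$ differs by at most $|(M\xi)_k|\sqrt N/\varepsilon$ in norm. Using (4) and the Hilbert–Schmidt norm,

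$$
\|M'-M[J]\|\le\gamma\sqrt N/\varepsilon=\theta/(2\kappa).
$$

A Neumann series now gives $\|(M')^{\pm1}\|\le2\kappa$.

If $M=T$, set $T'_J=M'$. Then $(T'_J)^{-1}T[J]-I=(M')^{-1}(M[J]-M')$. If $M=T^{-1}$, set $T'_J=(M')^{-1}$. Then $(T'_J)^{-1}T[J]-I=(M'-M[J])T[J]$. Both expressions have norm at most $\theta$, and Lemma A.1 preserves the memory size. This proves assertion 2.

Every decision at time $t$ uses only rows and memory spaces up to $t$. ∎

Call a unipotent matrix $L$ *graded* by an integer sequence $\chi$ if every nonzero off-diagonal entry $L_{ts}$ has $\chi_t>\chi_s$. A product of matrices graded by $\chi$ is graded by $\chi$.

**Lemma A.5 (Splitting).** For $N\ge0$, $\kappa\ge1$ and $0<\delta\le\frac12$, there are an integer $r$ and a number $W$ with the following property. Every unipotent $T$ on an interval, with a memory of size $N$ and $\|T^{\pm1}\|\le\kappa$, factors online as $T=LU$, where:

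1. $L$ has a memory of size $N(N+1)$ and is graded by a sequence $\chi$ with values in $\{1,\dots,r\}$.
2. $\|wUw^{-1}-I\|\le\delta$ for a sequence $w$ with values in $[1,W]$.

The sequences $\chi$ and $w$ are also produced online.

*Proof.* We use induction on $N$. If $N=0$, then $T=I$ and we take $r=W=1$. Otherwise, let $r',W'$ be the constants for $(N-1,2\kappa,\delta/3)$, and set

$$
\theta=\frac{\delta}{6W'},\qquad \Omega=\frac{6\kappa^2}{\theta},\qquad \varepsilon=\Omega^{-2}.
$$

Apply Lemma A.4. Since $\Omega\ge72$, each block has at most $2+4N+\frac49N^2\Omega^6\le N^2\Omega^6$ cells.

Take $\Lambda$ and $\omega$ from Lemma A.3. Put $\Gamma=\bigoplus_JT[J]$ and $T'=\bigoplus_JT'_J$, with sums over cells. Applying the induction hypothesis separately on each cell gives $T'=L'U'$ and sequences $\chi',w'$. Both $L'$ and $U'$ are direct sums over cells. Define

$$
L=(\Lambda\Gamma^{-1})L',\qquad U=U'\,\big((T')^{-1}\Gamma\big)\,(\Lambda^{-1}T).
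$$

Then $LU=T$.

**The left factor.** By Lemma A.1, $L$ has a memory of size $2N+(N-1)N=N(N+1)$. Let $c_t$ be the position of the cell of $t$ within its block, and put $\chi_t=(c_t-1)r'+\chi'_t$.

The matrix $\Lambda\Gamma^{-1}$ is lower triangular, is a direct sum over blocks, and restricts to the identity on each cell. Its nonzero off-diagonal entries thus have $c_t>c_s$, so it is graded by $\chi$. So is $L'$. Assertion 1 follows with $r=\lfloor N^2\Omega^6\rfloor r'$.

**The right factor.** Put $w=\omega w'$ and $W=\Omega W'$. Since $\omega$ is constant on each cell,

$$
wUw^{-1}=\big(w'U'(w')^{-1}\big)\cdot w'\Big[\big((T')^{-1}\Gamma\big)\big(\omega\Lambda^{-1}T\omega^{-1}\big)\Big](w')^{-1}.
$$

By Lemmas A.4 and A.3, each factor in square brackets is within $\theta$ of $I$. Their product is within $3\theta$ of $I$, and its conjugate by $w'$ is within $3\theta W'=\delta/2$. Hence

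$$
\|wUw^{-1}-I\|\le(1+\delta/3)(1+\delta/2)-1\le\delta .
$$

Every operation used is online. ∎

**Size of the constants.** The recursion is $W=36\kappa^2(W')^2/\delta$. At depth $j$, the parameters are $2^j\kappa$ and $3^{-j}\delta$. Since $W$ is the product of the values of $\Omega$ at all depths,

$$
\log W=\sum_{j<N}2^j\log\big(36\cdot12^j\kappa^2/\delta\big),\qquad r\le(N!)^2W^6. \tag{5}
$$

### A.4 Proof of Theorem 4.2

Let $\Theta$ be the diagonal of $T$. Its entries lie in $[1/\kappa,\kappa]$. Apply Lemma A.5 to $\Theta^{-1}T$, with parameters $(N,\kappa^2,\frac12)$, to obtain $T=\Theta LU$.

The matrix $M_2=wUw^{-1}$ is within $\frac12$ of $I$. It has a memory of size $N(N+2)$, because $U=L^{-1}\Theta^{-1}T$. Also $\|U^{-1}\|\le2W$, and hence $\|L\|\le2\kappa^2W$.

Put $b=1+4\kappa^2W$, $v_t=b^{\chi_t}$ and $M_1=v^{-1}Lv$. Since $L$ is graded,

$$
M_1-I=\sum_{d\ge1}b^{-d}\sum_i1_{\{\chi=i+d\}}\,L\,1_{\{\chi=i\}} .
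$$

Each inner sum has norm at most $\|L\|$. Thus $\|M_1-I\|\le\|L\|/(b-1)\le\frac12$.

Now set

$$
a=\kappa\Theta v,\qquad A=aM_1a,\qquad B=wM_2w,\qquad g=(\kappa^2\Theta v^2w^2)^{-1}.
$$

Diagonal matrices commute, so

$$
AgB=\Theta vM_1v^{-1}w^{-1}M_2w=\Theta LU=T.
$$

We have $1\le a_t\le\kappa^2b^r$ and $(\kappa^3b^{2r}W^2)^{-1}\le g_t\le1$. Lemma A.2 realizes $A$ and $B$ online with at most $N(N+2)+1=(N+1)^2$ states. All three layers are $R$-certified for $R=4\kappa^4b^{2r}W^2$. The bound on $\log\log R$ follows from (5). ∎

### A.5 Proof of Theorem 4.3

For a lower triangular matrix $M$, write $M^{(\alpha)}_{ks}=\alpha^{k-s}M_{ks}$. This operation preserves products and inverses, and it corresponds to replacing $F_k$ by $\alpha F_k$.

Choose $\alpha>1$ with $c\sum_{d\ge1}(\alpha^{2d}-1)\rho^d\le1/(2\kappa)$. Summing over subdiagonals shows that $T^{(\alpha)}$ and $T^{(\alpha^2)}$ are within $1/(2\kappa)$ of $T$. They and their inverses therefore have norm at most $2\kappa$.

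Put $T_0=\Theta^{-1}T^{(\alpha)}$ and $\kappa_0=2\kappa^2$. It follows that

$$
\|T_0^{\pm1}\|\le\kappa_0,\qquad |(T_0^{\pm1})_{ks}|\le\kappa_0\alpha^{-(k-s)} .
$$

Let $\Omega=12\kappa_0^2$, and take epochs of a fixed length $\ell$ with $\sum_{d>\ell}\alpha^{-d}\le2/\Omega^2$. Lemma A.3 applies to $T_0$.

Take $L=\Lambda$, graded by position within a block, together with $U=\Lambda^{-1}T_0$ and $w=\omega$. Then $\|wUw^{-1}-I\|\le\frac12$, and $L$ and $U$ have memories of sizes $N$ and $2N$. The formulas of Appendix A.4, now with $b=1+2\kappa_0$, factor $T^{(\alpha)}$ using cores with at most $2N+1$ states. The sequence $g\Theta=(\kappa vw)^{-2}$ has period $2\ell$.

Finally, replace $F_k$ by $F_k/\alpha$ in both cores. The cascade then computes $T$. Applying the previous inequality (2) at the state $h_k/\alpha$ gives the rate $\beta=(1-\alpha^{-2})/2$. Summing over subdiagonals shows that the norm bound on each mixing matrix grows by at most the factor $(1-\alpha^{-1})^{-1}$. All constants depend only on $(\kappa,c,\rho)$. ∎

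### A.6 Proof of Theorem 5.1

For $|z|<1$, let $x_z=(z^k)_{k\ge0}$. A bounded time-invariant matrix with transfer function $f$ satisfies $f(S)^\top x_z=f(z)x_z$.

**(a)** Suppose $T=AB$ with $A$ and $B$ passive. Their diagonal entries are nonnegative and multiply to $1$, so they are positive. The matrix $A^{-1}=BT^{-1}$ is bounded and passive. Thus $M=B+\frac14A^{-1}$ is passive. It is also injective, because it is lower triangular with positive diagonal.

If $M^\top x=0$, then $\langle(M+M^\top)x,x\rangle=0$. Since $M+M^\top\succeq0$, this gives $Mx=0$ and hence $x=0$. Therefore $(T+\frac14I)^\top=M^\top A^\top$ is injective.

However, $z=5(-1+i)/8$ lies in the unit disc and satisfies $(1+\frac45z)^4=-\frac14$. The real part of $x_z$ is then a nonzero null vector of $(T+\frac14I)^\top$, a contradiction.

**(b)** Suppose $(1+az)^N=f_1(z)\cdots f_m(z)$ with passive factors. Testing on $x_z$ gives $\operatorname{Re}f_i(z)\ge0$. No factor vanishes in the disc, and $f_i(0)>0$. The continuous argument of $f_i$ that vanishes at $0$ therefore has modulus at most $\pi/2$.

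These arguments sum to $N\arg(1+az)$, whose supremum over the disc is $N\arcsin a=N\pi/2-\pi/4$. Hence $m\ge N$. ∎

### A.7 Proof of Theorem 5.2

Throughout, $C$ denotes an absolute constant.

**1. The target.** Let $\varphi(z)=(1+z/\sqrt2)^4$ and $z_0=(-1+i)/\sqrt2$. Then $|z_0|=1$ and $\varphi(z_0)=-\frac14$.

Let $\sigma_1,\dots,\sigma_n$ be the $\pm1$ sequences given by the lowest $n$ binary digits of the time index. For $0\le j\le n+1$, let $Q_j$ average over consecutive intervals of length $\ell_j=2^nn^j$. Since $Q_0(\sigma_i\sigma_j)=0$ for $i\ne j$, the projections $\pi_j=\sigma_jQ_j\sigma_j$, $1\le j\le n$, are mutually orthogonal. Each $\pi_j$ commutes with $S^{\ell_j}$. Set

$$
T=I+K,\qquad K=\sum_{j=1}^n\big(\varphi(S^{\ell_j})-I\big)\pi_j .
$$

The matrix $K$ is strictly lower triangular, and $T^{-1}$ is given by the same formula with $1/\varphi$. Hence $\|T^{\pm1}\|\le(2+\sqrt2)^4<136$. Each summand needs five states: a running signed sum and the four preceding completed sums. So $T$ belongs to $\mathcal S(5n,136)$.

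**2. A consequence of factorization.** Suppose $T=AgB$ with $R$-certified layers, and restrict all matrices to $[0,\ell_{n+1})$. For $\lambda>0$,

$$
T+\lambda g^{-1}=Ag\,\big(B+\lambda g^{-1}A^{-1}g^{-1}\big).
$$

Each of the three factors on the right has symmetric part at least $I/R$, and so is bounded below by $1/R$. Put $p=g/(g+\lambda)$, so that $T+\lambda g^{-1}=p^{-1}+K$. For every complex vector $f$,

$$
\|f+Kpf\|\ge R^{-3}\|pf\|. \tag{6}
$$

**3. Test vectors.** Fix $j\in\{1,\dots,n\}$ and one of the consecutive intervals $J$ of length $\ell_{j+1}$. Let $\psi$ equal $z_0^{-d}$ on the $d$th of the $n$ subintervals of $J$ of length $\ell_j$, and $0$ outside $J$. Put $f=\sigma_j\psi$.

Then $\pi_jf=f$. The vector $Kf+\frac54f$ has bounded entries and is supported on at most eight intervals of length $\ell_j$. Thus $\|Kf+\frac54f\|^2\le C|J|/n$.

Let $\bar p$ be the mean of $p$ on $J$. Since $\psi$ is constant on intervals of length $\ell_j$,

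$$
\pi_j(pf)=\bar pf+f\cdot(Q_j-Q_{j+1})p,\qquad
\|\pi_i(pf)\|\le\|1_JQ_0(\sigma_i\sigma_jp)\|\quad(i\ne j).
$$

Define

$$
\mathcal E_{j,J}(p)=\frac1{|J|}\Big(\|1_J(Q_j-Q_{j+1})p\|^2+\sum_{i\ne j}\|1_JQ_0(\sigma_i\sigma_jp)\|^2\Big).
$$

Using $K=K\sum_i\pi_i$ and $\|K\|\le10$, we obtain

$$
\|f+Kpf\|^2\le C|J|\Big(\big(\bar p-\tfrac45\big)^2+\tfrac1n+\mathcal E_{j,J}(p)\Big). \tag{7}
$$

**4. Choosing the scale.** Fix $\lambda$. The vectors $(Q_j-Q_{j+1})p$ are mutually orthogonal. On each averaging interval of $Q_0$, the products $\sigma_i\sigma_j$ with $i<j$ are orthonormal for the uniform probability measure. Since $0<p<1$, Bessel's inequality shows that $\mathcal E_{j,J}(p)$ has mean at most $3/n$ when $j$ and then $J$ are chosen uniformly.

For any $J$, some $\lambda\in[1/(4R),R/4]$ gives $\bar p=\frac45$. Also $|\partial p/\partial\log\lambda|\le\frac14$. Cover this range by a grid of spacing at most $n^{-1/3}$ in $\log\lambda$, using at most $2+2n^{1/3}\log R$ points.

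Summing the mean bound over the grid gives a pair $(j,J)$ for which

$$
\mathcal E_{j,J}(p)\le6(1+\log R)\,n^{-2/3}
$$

at every grid point. For this pair, choose a grid point with $|\bar p-\frac45|\le\frac14n^{-1/3}$. Then $\|pf\|^2\ge\bar p^2|J|\ge|J|/4$. Combining (6) and (7) gives

$$
R^{-6}\le C(1+\log R)\,n^{-2/3}.
$$

Since $1+\log R\le2R^{2/3}$, this implies $R\ge c_0n^{1/10}$.

**5. Infinitely many states.** Place the finite matrices $T[[0,\ell_{n+1})]$, for $n=2,3,\dots$, consecutively along the diagonal. The result is unipotent, and it and its inverse have norm at most $136$. A factorization would restrict to each summand, preserving the bounds on the symmetric parts used in step 2. It would then satisfy $R\ge c_0n^{1/10}$ for every $n$, which is impossible. ∎
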